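# One Neuron per Class: Condensation of Near-Minimizers in the Layer-Peeled Model with Positive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When the features of the layer-peeled model are required to be nonnegative, every global minimizer places different classes on disjoint sets of neurons. The risk does not determine how large these sets are. We ask how many neurons a class occupies at a *typical near-minimizer*, meaning a point drawn uniformly among all feasible points whose risk is within $\varepsilon$ of the minimum. As the width grows, the answer undergoes a phase transition at an explicit tolerance $\varepsilon_c$. For $\varepsilon<\varepsilon_c$, exactly one neuron per class keeps a nonvanishing norm, and these neurons supply the fraction $1-\varepsilon/\varepsilon_c$ of the logits. For $\varepsilon\ge\varepsilon_c$, no neuron does. With $N$ classes of $K$ samples, $\varepsilon_c$ is positive if and only if $(N-1)K\ge4$, and it grows linearly in $K$ with a slope that we compute. The same transition occurs for the Gibbs measure. It disappears when positivity is dropped.

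## 1 Introduction

Neural collapse (NC) describes the geometry that classifiers approach late in training (Papyan et al., 2020). Consider $N\ge2$ classes with $K$ samples each. Let $h_n^{(k)}\in\mathbb R^M$ be the feature of sample $k$ in class $n$, let $h_n$ be the class mean, and let $W\in\mathbb R^{N\times M}$ be the classifier. Three properties are relevant here:

- **(NC1)** The features of each class coincide with their mean.
- **(NC2)** The centered class means form a simplex equiangular tight frame (ETF).
- **(NC3)** The rows of $W$ are proportional to the centered class means.

These properties are invariant under rotations of $\mathbb R^M$, so they say nothing about individual coordinates, which we call *neurons*. Nguyen et al. (2023) broke this invariance by requiring the features to be nonnegative. For the cross-entropy (CE) and label smoothing (LS) losses, they proved that the optimal class means are orthogonal, and they pointed out that the classes therefore have separate supports.

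How large is the support of a class? One neuron per class is optimal, and so is an even division of all $M$ neurons. For $M>N$ the minimizers form a set of dimension $M-N$, and almost every point of this set uses all the neurons.

We show that this count is misleading once an error $\varepsilon>0$ in the risk is allowed. Apart from five very small datasets, the volume of the $\varepsilon$-optimal set concentrates, as $\varepsilon\to0$, at the finitely many minimizers with one neuron per class. The preference for a single neuron persists when $\varepsilon$ is fixed and $M\to\infty$, up to a sharp critical tolerance. We determine this tolerance and describe typical points on both sides of it.

## 2 Related Work

The layer-peeled, or unconstrained features, model was introduced by Mixon et al. (2020) and Fang et al. (2021), among others, and its landscape was analyzed by Zhu et al. (2021). Minimizers with nonnegative features are described by Tirer & Bruna (2022), Nguyen et al. (2023), Dang et al. (2024) and Hong & Ling (2024). Min et al. (2025) obtain orthogonal class means from gradient flow on shallow ReLU networks. These characterizations leave the sizes of the supports free. Garrod & Keating (2024) compare the dimensions of solution sets in deep models to explain which solutions are observed. The study of sublevel volumes near singular minima is central to singular learning theory (Watanabe, 2009).

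The closest work is that of van Meegen & Sompolinsky (2024). Using statistical-physics calculations and sampling experiments, they find that the posterior of a non-lazy ReLU network with squared loss has $O(1)$ outlier neurons that carry the task. A recent preprint (arXiv:2612.35680) finds condensed hidden units by replica theory and notes a connection with the single-big-jump principle. The picture of a few outliers beside a bulk is due to these works. They treat different models, with sample size and width both large. For the positive layer-peeled model we give a proof, the exact number and size of the outliers, and a sharp threshold. We know of no earlier result on typical near-minimizers of this model.

Our proof uses ideas from condensation for conditioned sums of independent variables (Großkinsky et al., 2003; Armendáriz & Loulakis, 2009). Szavits-Nossan et al. (2014) and Chatterjee (2017) showed that constraints can cause condensation even for light-tailed variables. In our setting the summands are matrices, the positivity constraint produces the heavy tail, and $N$ big jumps occur in $N$ different directions.

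## 3 Layer-peeled model with positive features

Let $M\ge N$, $\alpha\in[0,1)$ and $\lambda_W,\lambda_H>0$. The smoothed label of class $n$ is $y_n^{(\alpha)}=(1-\alpha)e_n+\frac\alpha N\mathbf 1$, and the loss is $\ell_\alpha(z,n)=-\langle y_n^{(\alpha)},\log\operatorname{softmax}(z)\rangle$. The case $\alpha=0$ is CE. With the features as the columns of $H$, the problem of Nguyen et al. (2023) is

$$
\min_{W,\;H\ge0}\ \mathcal L_\alpha(W,H):=\frac1{NK}\sum_{n,k}\ell_\alpha\big(Wh_n^{(k)},n\big)+\lambda_W\|W\|^2+\frac{\lambda_H}K\|H\|^2. \tag{$\mathcal P_\alpha$}
$$

Norms are Euclidean or Frobenius, and $\mathcal L^*$ denotes the minimum. The following standing assumption only excludes the case in which the origin is optimal.

**Assumption 3.1.** With $\kappa:=2N\sqrt{N\lambda_W\lambda_H/(N-1)}$, we have $\sigma:=\alpha+\kappa<1$.

We describe $(W,H)$ neuron by neuron. Neuron $j$ is the rescaled pair of the $j$-th column of $W$ and the $j$-th row of $H$:

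$$
\theta_j:=\Big(\sqrt{2\lambda_W}\,We_j,\ \sqrt{2\lambda_H/K}\,H^\top e_j\Big)\in\Omega:=\mathbb R^N\times\mathbb R_+^{NK}.
$$

The weight decay then equals $\frac12\sum_j\|\theta_j\|^2$. We set

$$
d:=N(K+1),\qquad p:=(N-1)K,\qquad R:=2\sqrt{\tfrac{N-1}{N}\lambda_W\lambda_H}\,\log\Big(1+\frac{N(1-\sigma)}{\sigma}\Big).
$$

Here $d$ is the dimension of a neuron and $p$ is the number of samples outside a given class.

Let $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$ and $f_n=\sqrt{N/(N-1)}\,\Pi e_n$. Let $\chi_n\in\mathbb R^{NK}$ be the indicator vector of class $n$ divided by $\sqrt K$, and put $\xi_n=(f_n,\chi_n)\in\Omega$. For $x=(u,v)\in\Omega$ define

$$
s_n(x)=\langle\chi_n,v\rangle\ge0,\qquad v^\perp=v-\sum_ns_n\chi_n,\qquad X(x)=\Pi uv^\top .
$$

The matrices $F_n:=X(\xi_n)$ are orthonormal, and we write $F=\sum_nF_n$. The centered logits $\Pi WH$ are a fixed multiple of

$$Y:=\sum_{j=1}^MX(\theta_j).$$

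In these coordinates, the known description of the minimizers reads as follows. Appendix A.1 rederives it in order to fix the constants.

**Proposition 3.2** (cf. Nguyen et al., 2023, Theorem 3.2). *A point minimizes $(\mathcal P_\alpha)$ if and only if each neuron has the form $\theta_j=r_j\xi_{n(j)}$ with $r_j\ge0$, and $\sum_{j:\,n(j)=n}r_j^2=R$ for every class $n$. At such a point $Y=RF$.*

Each class thus has a budget $R$, which it may divide arbitrarily among its own neurons.

## 4 Typical near-minimizers

### 4.1 Motivation

This subsection is informal. Suppose a neuron serves class $n$ with amplitude $r$. Its activations on the $p$ samples of the other classes sit at the boundary value $0$. Raising one of them to $t$ costs about $rt$ in risk. The room available to these activations is therefore proportional to $r^{-p}$, so every large neuron reduces the volume.

This favors using as few large neurons as possible. The opposing effect is that a wide layer has many small neurons, each slightly aligned with the labels. If the tolerance is large enough, they can produce the logits on their own.

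### 4.2 The condensation theorem

**Definition 4.1.** A *typical $\varepsilon$-minimizer* is a point drawn from the normalized Lebesgue measure on the compact set

$$\mathcal S_{M,\varepsilon}=\{(W,H):\ H\ge0,\ \mathcal L_\alpha(W,H)\le\mathcal L^*+\varepsilon\}.$$

The cost of a single neuron turns out to be the quadratic form

$$
Q(x)=\frac12\Big\|u-\sum_ns_nf_n\Big\|^2+\frac12\|v^\perp\|^2+\frac1{N-1}\sum_{m<n}s_ms_n. \tag{1}
$$

It is nonnegative on $\Omega$ and vanishes exactly on the $N$ rays $\mathbb R_+\xi_n$.

**Definition 4.2.** For $p\ge4$, let $\nu$ be the probability measure on $\Omega$ with density proportional to $e^{-Q}$. The *critical tolerance* is

$$
\varepsilon_c:=\frac{dR}{2\mu},\qquad\text{where }\ \mu:=\tfrac12\,\mathbb E_\nu(s_1-s_2)^2 .
$$

For $p\le3$ we set $\varepsilon_c:=0$.

Lemma A.2 shows that $\nu$ exists and that $0<\mu<\infty$ when $p\ge4$. Both depend only on $N$ and $K$. Our main theorem covers fixed width with $\varepsilon\to0$, fixed tolerance with $M\to\infty$, and all regimes in between.

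**Theorem 4.3.** *Fix $N,K,\alpha,\lambda_W,\lambda_H$. Consider typical $\varepsilon$-minimizers along any sequence of pairs $(M,\varepsilon)$ with $M\ge N$, $\varepsilon\to\varepsilon_0\in[0,\infty)$ and $M/\varepsilon\to\infty$. All limits below are in probability.*

*(i) Suppose $\varepsilon_0<\varepsilon_c$, and put $\varphi=\varepsilon_0/\varepsilon_c$. Let $j_n$ be the index of the largest entry of $h_n$. Then $j_1,\dots,j_N$ are distinct with probability tending to one, and*

$$
\theta_{j_n}\to\sqrt{(1-\varphi)R}\;\xi_n,\qquad 
\max_{j\notin\{j_1,\dots,j_N\}}\|\theta_j\|=O_P\Big(\sqrt\varepsilon\,M^{-\frac12+\frac1{p-1}}\Big)\to0. \tag{2}
$$

*Moreover $Y\to RF$, and*

$$
\sum_j\theta_j\theta_j^\top\to(1-\varphi)R\sum_n\xi_n\xi_n^\top+\frac{2\varepsilon_0}{d}\,\mathbb E_\nu[xx^\top]. \tag{3}
$$

*For fixed $M$, the volume of $\mathcal S_{M,\varepsilon}$ is of exact order $\varepsilon^{(Md+Np)/2}$ as $\varepsilon\to0$.*

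*(ii) Suppose $\varepsilon_0\ge\varepsilon_c$ and $\varepsilon_0>0$. Then $\max_j\|\theta_j\|\to0$. Moreover $Y\to R'F$ for a constant $R'\ge R$, with $R'=R$ exactly when $\varepsilon_0=\varepsilon_c$.*

Below the threshold, the centered logits are asymptotically those of an exact minimizer, whatever the value of $\varepsilon_0$. The tolerance determines which neurons produce them. One neuron per class contributes the share $1-\varphi$, and the small neurons together contribute the share $\varphi$.

Positivity is essential. Without it the sublevel sets are uniformly bounded and invariant under rotations of $\mathbb R^M$. Each row of the matrix $[\theta_1,\dots,\theta_M]$ then has a uniformly distributed direction, so $\max_j\|\theta_j\|=O_P(\sqrt{\log M/M})$ at every tolerance.

The next theorem shows that the threshold is large when there are many samples.

**Theorem 4.4.** *Fix $N,\alpha,\lambda_W,\lambda_H$. Then*

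$$
\lim_{K\to\infty}\frac{\varepsilon_c}{K}=\frac{N(2N-\pi)}{2(N-1)(\pi-2)}\,R .
$$

The zero network has risk $\log N$. Hence, for large $K$, every risk level between $\mathcal L^*$ and $\log N$ falls under part (i) of Theorem 4.3.

### 4.3 Consequences

Let $\Sigma_W$ and $\Sigma_B$ be the within-class and between-class covariance matrices of the features.

**Corollary 4.5.** *In case (i) of Theorem 4.3, the Gram matrix of the centered class means converges to $R\,\Pi/(2\lambda_H)$, which is its value at every minimizer. Furthermore,*

$$
\frac{\operatorname{tr}\Sigma_W}{\operatorname{tr}\Sigma_B}\to\frac{2\,\mathbb E_\nu\|v^\perp\|^2}{d(N-1)}\cdot\frac{\varepsilon_0}{R}.
$$

Thus NC2 holds in the limit throughout the condensed phase, while the relative within-class variance is linear in the tolerance.

The loss enters these formulas only through $R$. Let $\gamma=\|H^{CE}\|/\|H^{LS}\|>1$ be the ratio of optimal feature norms used by Nguyen et al. (2023), so that $\gamma^2=R^{CE}/R^{LS}$. Label smoothing divides $\varepsilon_c$ by $\gamma^2$. At a common tolerance below both thresholds, it multiplies the variance ratio by $\gamma^2$. This does not conflict with their theorem that LS reduces dilation, which concerns the memorization of wrong labels.

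One may also sample from the Gibbs measure, with density proportional to $e^{-\mathcal L_\alpha/\tau}$ on $\{H\ge0\}$. This is the stationary law of Langevin dynamics reflected at the constraint. Through $H=|V|$, it is also a tempered posterior of the two-layer network with absolute-value activation, Gaussian priors and orthonormal inputs.

**Corollary 4.6.** *Let $p\ge4$ and $T_c=R/\mu$. Consider the Gibbs measure with $M\ge N$, $\tau\to0$ and $M\tau\to T\in[0,\infty)$. If $T<T_c$, then $\theta_{j_n}\to\sqrt{(1-T/T_c)R}\,\xi_n$ for each $n$, and the largest norm among the other neurons tends to zero. If $T\ge T_c$, then $\max_j\|\theta_j\|\to0$.*

## 5 Conclusion

Positivity makes individual neurons meaningful in the layer-peeled model, but the risk does not decide how many of them a class uses. We have shown that volume decides it. Below an explicit tolerance, a typical near-minimizer has exactly one large neuron per class, however wide the layer is.

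The result has three limitations. It concerns equilibrium measures, and gives no bound on the time a training algorithm needs to reach them. It keeps $N$ and $K$ fixed as the width grows. It also measures volume in the variables of $(\mathcal P_\alpha)$. Writing $H=\operatorname{ReLU}(V)$ and measuring volume in $V$ gives positive mass to the faces of the orthant, so our tail estimate does not apply. A joint limit in $K$ and $M$ under that parametrization would be closer to the setting of van Meegen & Sompolinsky (2024), and we leave it open.

## References

- I. Armendáriz, M. Loulakis. Thermodynamic limit for the invariant measures in supercritical zero range processes. *Probab. Theory Related Fields*, 2009.
- S. Chatterjee. A note about the uniform distribution on the intersection of a simplex and a sphere. *J. Topol. Anal.*, 2017.
- H. Dang, T. Tran, T. Nguyen, N. Ho. Neural collapse for cross-entropy class-imbalanced learning with unconstrained ReLU features model. *ICML*, 2024.
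- C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 2021.
- D. Fuk, S. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*, 1971.
- C. Garrod, J. Keating. The persistence of neural collapse despite low-rank bias. arXiv:2410.23169, 2024.
- S. Großkinsky, G. Schütz, H. Spohn. Condensation in the zero range process: Stationary and dynamical properties. *J. Stat. Phys.*, 2003.
- W. Hong, S. Ling. Beyond unconstrained features: Neural collapse for shallow neural networks with general data. arXiv:2409.01832, 2024.
- H. Min, Z. Zhu, R. Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. *NeurIPS*, 2025.
- D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
- D. A. Nguyen, R. Levie, J. Lienen, G. Kutyniok, E. Hüllermeier. Memorization-dilation: Modeling neural collapse under label noise. *ICLR*, 2023. arXiv:2206.05530.
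- V. Papyan, X. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- M. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 1953.
- J. Szavits-Nossan, M. Evans, S. Majumdar. Constraint-driven condensation in large fluctuations of linear statistics. *Phys. Rev. Lett.*, 2014.
- T. Tirer, J. Bruna. Extended unconstrained features model for exploring deep neural collapse. *ICML*, 2022.
- *Two-fluid kernel renormalization: Condensation of hidden units in Bayesian neural networks.* arXiv:2612.35680, 2026.
- A. van Meegen, H. Sompolinsky. Coding schemes in neural networks learning classification tasks. arXiv:2406.16689, 2024.
- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, 2009.
- Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, Q. Qu. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.

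## A Theoretical support for Theorem 4.3

We first split the risk into a sum over neurons and a penalty on the logits. This turns the uniform law into a reweighted product measure. We then estimate the tail of one factor and show that, below the threshold, the reweighting forces exactly $N$ big jumps.

The positive constants $c,C$ may change from line to line but do not depend on $M$ or $\varepsilon$. Statements about a sequence are meant for all sufficiently late terms.

### A.1 Reformulation of the risk

For $g\in[0,1]$ put $Q_g(x)=\frac12\|x\|^2-g\langle F,X(x)\rangle$. We have

$$\langle F,X(x)\rangle=\Big\langle u,\sum_ns_nf_n\Big\rangle,\qquad \Big\|\sum_ns_nf_n\Big\|^2=\sum_ns_n^2-\frac2{N-1}\sum_{m<n}s_ms_n .$$

Completing the square in $u$ gives $Q_1=Q$. Hence $Q_g=\frac{1-g}2\|x\|^2+gQ\ge0$ on $\Omega$.

For $g\in(0,1]$ let $\sigma_g=\alpha+g\kappa$. Define $R_g$ by the formula for $R$ with $\sigma_g$ in place of $\sigma$, and let $\mathrm{Ent}_g$ be the entropy of $y_1^{(\sigma_g)}$. Note that $R_g$ is strictly decreasing and $R_1=R$.

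**Lemma A.1.** *For each $g\in(0,1]$,*

$$\mathcal L_\alpha=\mathrm{Ent}_g+D_g(Y)+\sum_jQ_g(\theta_j), \tag{4}$$

*where the function $D_g$ does not depend on $M$ and satisfies*

$$c\min(\|Z\|,\|Z\|^2)\le D_g(R_gF+Z)\le C\|Z\|^2\qquad\text{whenever }\Pi Z=Z. \tag{5}$$

*Proof.* The loss depends only on the centered logits $z_{nk}$. These are the columns of $\Pi WH=\sqrt K\,Y/(2\sqrt{\lambda_W\lambda_H})$. Since $y_n^{(\alpha)}-y_n^{(\sigma_g)}=g\kappa\,\Pi e_n$, we have

$$\ell_\alpha(z,n)=\mathrm{Ent}_g+\mathrm{KL}\big(y_n^{(\sigma_g)}\,\big\|\operatorname{softmax}(z)\big)-g\kappa\langle\Pi e_n,z\rangle .$$

The definition of $\kappa$ gives $\frac\kappa{NK}\sum_{n,k}\langle\Pi e_n,z_{nk}\rangle=\langle F,Y\rangle$. This proves (4), with $D_g$ the average of the KL terms.

These terms all vanish exactly when $z_{nk}=\log\big(1+N(1-\sigma_g)/\sigma_g\big)\Pi e_n$ for all $n,k$, that is, when $Y=R_gF$. The Hessian of log-sum-exp is bounded and is positive definite on $\mathbf 1^\perp$. This gives the upper bound in (5), and the lower bound for $\|Z\|\le1$. Convexity gives the lower bound for $\|Z\|>1$. ∎

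*Proof of Proposition 3.2.* Take $g=1$ in (4). The last two terms are nonnegative. They vanish together exactly at the stated points, which exist because $M\ge N$. In particular $\mathcal L^*=\mathrm{Ent}_1$. ∎

If Assumption 3.1 fails, identity (4) with $\sigma_g=1$ shows that $\mathcal L_\alpha\ge\log N$, so the origin is optimal.

### A.2 Technical lemmata

Let $\Omega_n=\{x\in\Omega:s_n=\max_ms_m\}$. These sets cover $\Omega$ and overlap only in null sets.

**Lemma A.2.** *On $\Omega_n$, write $s=s_n(x)$.*

*(a) We have $\|x-s\xi_n\|^2\le CQ(x)$ and $\|X(x)-s^2F_n\|\le C\big(s\sqrt{Q(x)}+Q(x)\big)$.*

*(b) For $a>0$, the image under $s$ of the measure $e^{-aQ}dx$ on $\Omega_n$ has density at most $C_a\min(1,s^{-p})$.*

*(c) The image under $s$ of Lebesgue measure on $\Omega_n\cap\{Q\le1\}$ has density at least $cs^{-p}$ for large $s$.*

*Consequently $\int_\Omega(1+\|x\|^2)e^{-Q}dx$ is finite if and only if $p\ge4$. In that case $\nu(\|x\|>t)\le Ct^{1-p}$.*

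*Proof.* (a) For $m\ne n$ we have $s_m^2\le s_ms_n\le(N-1)Q$. Together with (1), this gives the first bound. The second follows because $X$ is bilinear.

(b) Use the following orthogonal coordinates: $u$, the number $s$, the class-$n$ block $v_n^\perp$ of $v^\perp$, and the $p$ entries $v_i\ge0$ of the other classes. By (1),

$$Q\ge\frac12\Big\|u-\sum_ms_mf_m\Big\|^2+\frac12\|v_n^\perp\|^2+\frac{s}{(N-1)\sqrt K}\sum_iv_i .$$

The integrals over $u$ and $v_n^\perp$ are bounded by Gaussian integrals. Each $v_i$ lies in $[0,\sqrt Ks]$ and contributes at most $C_a\min(s,1/s)$.

(c) Consider the points with $\|u-sf_n\|\le c_0$, $\|v_n^\perp\|\le c_0$ and $0\le v_i\le c_0/s$. For small $c_0$ and large $s$ they lie in $\Omega_n\cap\{Q\le1\}$. Their volume at fixed $s$ is a constant times $s^{-p}$.

The last claims follow from (b), (c) and $s\le\|x\|\le\sqrt2s+C\sqrt Q$. ∎

Call $g\in[0,1]$ *admissible* if $g<1$, or if $g=1$ and $p\ge4$. For such $g$, let $\nu_g$ be the probability measure on $\Omega$ with density proportional to $e^{-Q_g}$. It has finite second moments, and $\nu_1=\nu$.

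**Lemma A.3.** *Let $g$ be admissible.*

*(a) If $x_1,\dots,x_m$ are independent with law $\nu_g$, then $\Gamma=\sum_jQ_g(x_j)$ has the Gamma law with shape $md/2$ and scale $1$. It is independent of $(x_1,\dots,x_m)/\sqrt\Gamma$.*

*(b) There is a number $\mu_g$ with $\mathbb E_{\nu_g}X=\mu_gF$ and $\mathbb E_{\nu_g}\|x\|^2=d+2gN\mu_g$. If $p\ge4$, then $\mu_1=\mu$.*

*(c) The map $g\mapsto\mu_g$ is continuous and strictly increasing on $[0,1)$, with $\mu_0=0$. As $g\uparrow1$, it tends to $\mu$ if $p\ge4$ and to $\infty$ if $p\le3$.*

*Proof.* (a) The function $\Gamma$ is homogeneous of degree two and positive almost everywhere. For every measurable cone $\mathcal C\subset\Omega^m$, the volume of $\mathcal C\cap\{\Gamma\le t\}$ is therefore proportional to $t^{md/2}$. Both claims follow.

(b) The law $\nu_g$ is invariant under permutations of the samples within a class, and under simultaneous permutations of the classes in $u$ and $v$. Column $(n,k)$ of $\mathbb EX$ is thus a centered vector fixed by all permutations that fix $n$. It is a multiple of $f_n$, and the multiple does not depend on $(n,k)$.

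The second identity follows from $\mathbb EQ_g=d/2$. Under $\nu$, the conditional law of $u$ given $v$ is $\mathcal N(\sum_ms_mf_m,I)$. Hence $\mu_1=\mathbb E[s_1\langle f_1,u\rangle]=\mathbb E[s_1^2-s_1s_2]=\mu$.

(c) The number $N\mu_g$ is the derivative of the smooth, strictly convex function $g\mapsto\log\int e^{-Q_g}$. At $g=0$ the vector $u$ is centered and independent of $v$, so $\mu_0=0$.

For $p\ge4$ the limit follows by dominated convergence, since $e^{-Q_g}\le e^{-Q_0}+e^{-Q}$. For $p\le3$, suppose $\mu_g$ stays bounded. Then $\int e^{-Q_g}$ and $\mathbb E_{\nu_g}\|x\|^2$ stay bounded too. Fatou's lemma gives $\int(1+\|x\|^2)e^{-Q}<\infty$, contradicting Lemma A.2. ∎

We also use two consequences of Stirling's formula. A Gamma variable of shape $q\ge2$ has density at most $C/\sqrt q$. Its density on $[q-1,q]$ is at least $c/\sqrt q$.

### A.3 Proof of Theorem 4.3(i)

Here $p\ge4$. Put $q=Md/2$ and $\beta=(q+A)/\varepsilon$, where the constant $A>0$ is chosen in Step 1. Then

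$$\beta\to\infty,\qquad M\mu/\beta\to\varphi R,\qquad M\le(2\varepsilon_c/d)\,\beta. \tag{6}$$

For the middle limit, note that $\varepsilon_0>0$ forces $M\to\infty$. Rescale by $x_j=\sqrt\beta\,\theta_j$ and set

$$\Gamma=\sum_jQ(x_j),\qquad S=\sum_jX(x_j),\qquad\Delta=S-\beta RF,\qquad\mathcal D=\beta D_1(S/\beta).$$

By (4), the sublevel set is $\{\Gamma+\mathcal D\le q+A\}$. Let $\mathbb P$ and $\mathbb E$ refer to $\nu^{\otimes M}$, and let $\mathbb U$ be the uniform law. Then $d\mathbb U/d\mathbb P=\omega/\mathbb E\omega$, where

$$\omega=e^{\Gamma-q-A}\,\mathbf 1\{\Gamma+\mathcal D\le q+A\}\le\min\big(e^{-\mathcal D},\,e^{-|\Gamma-q-A|}\big). \tag{7}$$

Since $\frac12\sum_j\|\theta_j\|^2\le\mathcal L_\alpha$, we also have

$$\sum_j\|x_j\|^2\le C\beta\qquad\text{on }\{\omega>0\}. \tag{8}$$

Write $x'=(x_{N+1},\dots,x_M)$, $M'=M-N$ and $q'=M'd/2$. Let $\Gamma'$ and $S'$ be the corresponding sums over $j>N$. The amount that these neurons leave for class $n$ to supply is

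$$b_n(x')=\beta R-\langle F_n,S'\rangle .$$

Its mean is $b=\beta R-M'\mu\sim(1-\varphi)R\beta$.

**Step 1. A lower bound on the normalization.** We show that

$$\mathbb E\omega\ge c\,M^{N-1/2}\beta^{-Np/2}. \tag{9}$$

Let $P_\perp$ be the orthogonal projection onto the complement of $\operatorname{span}(F_1,\dots,F_N)$. Under $\nu$, the matrix $P_\perp X$ has mean zero. It has a finite second moment by Lemma A.2(a), together with Lemma A.2(b) for $a=1/2$.

We claim that, with $\mathbb P$-probability at least $cM^{-1/2}$,

$$\Gamma'\in[q'-1,q'],\qquad\|S'-M'\mu F\|\le\frac b2,\qquad\|P_\perp S'\|\le C\sqrt\beta,\qquad\max_{j>N}\|x_j\|^2\le\frac b4. \tag{10}$$

This is trivial if $M'=0$. Otherwise put $\bar x_j=\sqrt{q'/\Gamma'}\,x_j$ and $\bar S=(q'/\Gamma')S'$. By Lemma A.3(a), these are independent of $\Gamma'$. The ratio $q'/\Gamma'$ has mean at most $2$, and it tends to $1$ if $M'\to\infty$. Using (6), we obtain three facts:

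- $(\bar S-M'\mu F)/\beta\to0$ in probability. This is immediate along subsequences with $M'$ bounded, and is the law of large numbers when $M'\to\infty$.
- $\max_j\|\bar x_j\|^2/\beta\to0$ in probability, because $M\beta^{(1-p)/2}\to0$.
- $\|P_\perp\bar S\|\le C\sqrt\beta$ with probability at least $3/4$, by Chebyshev's inequality.

Independently of these, $\Gamma'\in[q'-1,q']$ with probability at least $cM^{-1/2}$. On that event $\|x_j\|\le\|\bar x_j\|$, $\|P_\perp S'\|\le\|P_\perp\bar S\|$ and $\|S'-M'\mu F\|\le\|\bar S-M'\mu F\|+C$. The claim follows.

Given (10), each $b_n$ lies in $[b/2,3b/2]$. For each $n\le N$ we now require

$$x_n\in\Omega_n,\qquad Q(x_n)\le1,\qquad|s_n(x_n)-\sqrt{b_n}|\le1 .$$

By Lemma A.2(c), these conditions together have conditional probability at least $c\beta^{-Np/2}$. They imply, by Lemma A.2(a),

$$\|\Delta\|=\Big\|\sum_n\big(X(x_n)-b_nF_n\big)+P_\perp S'\Big\|\le C\sqrt\beta .$$

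By (5) we get $\mathcal D\le C_0$, where $C_0$ does not depend on $A$. Choose $A=C_0$. Since $q-Nd/2-1\le\Gamma\le q'+N\le q$, we have $\omega\ge c$ on this event.

Any ordered $N$-tuple of distinct indices can play the role of $(1,\dots,N)$. The resulting events are disjoint up to null sets, because the chosen neurons are exactly those with squared norm above $b/4$, and the $n$-th one lies in $\Omega_n$. There are at least $cM^N$ such tuples, which proves (9).

**Step 2. Every class has a large neuron.** By (9), an event $\mathcal A$ has $\mathbb U(\mathcal A)\to0$ as soon as $\mathbb E[\omega;\mathcal A]=o(\beta^{-Np/2})$. Fix $\eta>0$. We verify this condition for three events.

The first is $\|\Delta\|>\eta\beta$. On it $\omega\le e^{-c\beta}$, by (5) and (7). As $\eta$ is arbitrary, this already proves $Y\to RF$.

The second is $\max_jQ(x_j)>\sqrt\beta$. Its $\mathbb P$-probability is at most $CMe^{-\sqrt\beta/2}$.

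The third, for a sufficiently small $\delta=\delta(\eta)>0$, is

$$\Big\|\sum_jX(x_j)\mathbf 1\{\|x_j\|^2\le\delta\beta\}-\varphi R\beta F\Big\|>\eta\beta. \tag{11}$$

We use the truncation argument of Fuk & Nagaev (1971). The sum in (11) has mean $\varphi R\beta F+o(\beta)$. Let $Z_j$ be a fixed entry of its $j$-th term. Then $|Z_j|\le\delta\beta/2$, and

$$\mathbb EZ_j^2\le(\delta\beta)^{3/4}\,\mathbb E_\nu\|x\|^{5/2}\le C\beta^{3/4}.$$

Take $t=\log\beta/(8\delta\beta)$. The inequality $e^y\le1+y+y^2e^{|y|}$ gives

$$\mathbb E\exp\Big(\pm t\sum_j(Z_j-\mathbb EZ_j)\Big)\le\exp\big(CMt^2\beta^{3/4}\beta^{1/8}\big)=1+o(1).$$

By Markov's inequality and a union bound over the entries, (11) has $\mathbb P$-probability at most $C\beta^{-c\eta/\delta}$, with $c$ independent of $\delta$. This is $o(\beta^{-Np/2})$ for small $\delta$.

Now fix $\eta=(1-\varphi)R/4$ and the corresponding $\delta$. Suppose that $\omega>0$ and that none of the three events occurs. Call $x_j$ *large* if $\|x_j\|^2>\delta\beta$. For each $n$, the large neurons contribute at least $(1-\varphi)R\beta/2$ to $\langle F_n,S\rangle$. By (8) there are at most $C/\delta$ of them. By Lemma A.2(a), each one outside $\Omega_n$ contributes only $O(\beta^{3/4})$. Hence some large neuron lies in $\Omega_n$. Using Lemma A.2(a) once more, we conclude that, with $\mathbb U$-probability tending to one, each of the sets

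$$B_n=\{x\in\Omega_n:\ s_n(x)^2\ge\delta\beta/3\}$$

contains a neuron.

**Step 3. Integrating out one large neuron per class.** We show that every event $\mathcal A$ depending only on $x'$ satisfies

$$\mathbb E\big[\omega;\ x_n\in B_n\text{ for all }n\le N;\ \mathcal A\big]\le C\beta^{-Np/2}\,\mathbb E\big[e^{-|\Gamma'-q'|/4};\,\mathcal A\big]. \tag{12}$$

Suppose $\omega>0$ and $x_n\in B_n$ for all $n\le N$. Put $t_n=s_n(x_n)$. By (8) and Lemma A.2(a), $\|X(x_n)-t_n^2F_n\|\le C\sqrt{\beta Q(x_n)}$. By (5), $\mathcal D\ge c(\|\Delta\|/\sqrt\beta-1)$. Taking the $F_n$-components of $\Delta$ gives

$$\mathcal D\ge c\sum_n\frac{|t_n^2-b_n|}{\sqrt\beta}-C\sum_n\sqrt{Q(x_n)}-C .$$

We also have $|\Gamma-q-A|\ge|\Gamma'-q'|-\sum_nQ(x_n)-C$. By (7), $\omega\le\exp(-\mathcal D/2-|\Gamma-q-A|/4)$. Using $C\sqrt Q\le Q/4+C^2$, we obtain

$$\omega\le Ce^{-|\Gamma'-q'|/4}\prod_{n=1}^N\exp\Big(\frac{Q(x_n)}2-\frac{c\,|t_n^2-b_n|}{\sqrt\beta}\Big).$$

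Fix $x'$. By Lemma A.2(b) with $a=1/2$, the $\nu$-integral of the $n$-th factor over $B_n$ is at most

$$C\beta^{-p/2}\int_{\sqrt{\delta\beta/3}}^\infty e^{-c|t^2-b_n|/\sqrt\beta}\,dt\le C\beta^{-p/2}.$$

The last bound follows from the substitution $y=t^2/\sqrt\beta$ and is uniform in $b_n\in\mathbb R$. This proves (12).

**Step 4. Comparing the other neurons with independent samples.** Divide $\{N+1,\dots,M\}$ into two halves whose sizes differ by at most one. Let $\mathcal A_i$ be an event depending only on half $i$. Integrating first over the other half, whose sum of $Q$-values has density at most $CM^{-1/2}$, gives

$$\mathbb E\big[e^{-|\Gamma'-q'|/4};\,\mathcal A_i\big]\le CM^{-1/2}\,\mathbb P(\mathcal A_i). \tag{13}$$

If the other half is empty, then $M\le N+1$ and (13) is trivial.

Call $(i_1,\dots,i_N)$ a *leading tuple* if $x_{i_n}\in B_n$ for all $n$. Its entries are almost surely distinct. Let $\mathcal A\subset\mathcal A_1\cup\mathcal A_2$ be a permutation-invariant event for $M'$ neurons. Summing (12) over at most $M^N$ tuples and using (9) and (13), we get

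$$\mathbb U\big(\text{the complement of some leading tuple lies in }\mathcal A\big)\le C\big(\mathbb P(\mathcal A_1)+\mathbb P(\mathcal A_2)\big). \tag{14}$$

**Step 5. Finalizing the proof.** By Step 2, a leading tuple exists with probability tending to one. Apply (14) to the event $\max_j\|x_j\|>tM^{1/(p-1)}$. By Lemma A.2, the right-hand side is at most $Ct^{1-p}$. Since $\beta\ge Md/(2\varepsilon)$, the neurons outside the tuple satisfy the bound in (2). In particular, the leading tuple is unique with probability tending to one.

Next let $\zeta$ be a $\nu$-integrable function. Apply (14) to the event $|\sum_j(\zeta(x_j)-\mathbb E_\nu\zeta)|>\eta\beta$, for arbitrary $\eta>0$. The law of large numbers on each half, together with (6), gives

$$\frac1\beta\sum_{j\notin\{i_1,\dots,i_N\}}\zeta(x_j)\to\frac{2\varepsilon_0}d\,\mathbb E_\nu\zeta\qquad\text{under }\mathbb U. \tag{15}$$

For $\zeta=X$ the limit is $\varphi RF$. As $Y\to RF$, it follows that $\sum_nX(\theta_{i_n})\to(1-\varphi)RF$.

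By Step 2, $Q(\theta_{i_n})\le\beta^{-1/2}$ with probability tending to one. Lemma A.2(a) then gives $\theta_{i_n}=r_n\xi_n+o_P(1)$, where $r_n\ge0$ is bounded. The $F_n$ are orthonormal, so $r_n^2\to(1-\varphi)R$. Entry $j$ of $h_n$ equals $s_n(\theta_j)/\sqrt{2\lambda_H}$, so $i_n=j_n$ with probability tending to one. This proves (2). Taking $\zeta(x)=xx^\top$ in (15) proves (3).

Finally, let $M$ be fixed. The volume of $\mathcal S_{M,\varepsilon}$ is a constant times $\beta^{-Md/2}\,\mathbb E\omega$. By (9), Step 2 and (12), $\mathbb E\omega$ is of exact order $\beta^{-Np/2}$. ∎

### A.4 Proof of Theorem 4.3(ii)

Here $M\to\infty$. For admissible $g>0$ define

$$\varepsilon(g)=\mathrm{Ent}_g-\mathrm{Ent}_1+\frac{dR_g}{2\mu_g}.$$

By Lemma A.3(c), this function is continuous, tends to $\infty$ as $g\downarrow0$, and tends to $\varepsilon_c$ as $g\uparrow1$. If $\varepsilon_0>\varepsilon_c$, choose $g\in(0,1)$ with $\varepsilon(g)=\varepsilon_0$. If $\varepsilon_0=\varepsilon_c>0$, choose $g=1$.

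Put $q=Md/2$ and $\beta=q/(\varepsilon+\mathrm{Ent}_1-\mathrm{Ent}_g)$, so that $M\mu_g/\beta\to R_g$. Define $x_j,S,\Gamma,\mathcal D$ as in Appendix A.3, with $Q_g,D_g$ in place of $Q,D_1$. Let $\mathbb P=\nu_g^{\otimes M}$. By (4), the density of $\mathbb U$ with respect to $\mathbb P$ is proportional to the weight $\omega$ in (7) with $A=0$.

**Step 1. The normalization is $e^{-o(M)}$.** The matrix $\bar S=(q/\Gamma)S$ is independent of $\Gamma$, and $\bar S/\beta\to R_gF$ under $\mathbb P$. For small $\eta>0$, consider the event

$$\|\bar S/\beta-R_gF\|\le\eta,\qquad1-2\eta\le\Gamma/q\le1-\eta .$$

The Gamma density shows that it has probability at least $e^{-C\eta q}$. On this event (5) gives $\mathcal D\le C\eta^2q\le\eta q$, so $\omega\ge e^{-2\eta q}$. As $\eta$ is arbitrary, $\mathbb E\omega\ge e^{-o(M)}$.

**Step 2. No neuron is large.** By Step 1, an event has vanishing $\mathbb U$-probability if its $\mathbb P$-probability is at most $Ce^{-cM}$, or if $\omega\le e^{-cM}$ on it. Hence (5) and (7) give $\Gamma/q\to1$ and $Y=S/\beta\to R_gF$ under $\mathbb U$. This is the claim on the logits, with $R'=R_g$. It also gives

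$$\frac1M\sum_j\|x_j\|^2=\frac{2\Gamma+2g\langle F,S\rangle}M\to d+2gN\mu_g=\mathbb E_{\nu_g}\|x\|^2 .$$

For fixed $L$, Hoeffding's inequality and Step 1 show that

$$\frac1M\sum_j\min(\|x_j\|^2,L)\to\mathbb E_{\nu_g}\min(\|x\|^2,L)\qquad\text{under }\mathbb U.$$

Subtracting the two limits yields

$$\frac1M\max_j\|x_j\|^2\le\frac LM+\frac1M\sum_j(\|x_j\|^2-L)_+\to\mathbb E_{\nu_g}(\|x\|^2-L)_+ .$$

Let $L\to\infty$. Since $\beta$ is of order $M$, we obtain $\max_j\|\theta_j\|\to0$. ∎

## B Theoretical support for Theorem 4.4

The number $R$ does not depend on $K$, and $d\sim NK$. It therefore suffices to show that $\mu\to(N-1)(\pi-2)/(2N-\pi)$.

**Step 1. An integral formula for $\mu$.** Let $\Phi$ be the standard normal distribution function, and put $y_n=\langle f_n,u\rangle/\sqrt K$. Then $y\in\mathbf 1^\perp$ and $\|\Pi u\|^2=K\frac{N-1}N\|y\|^2$. Each entry of $v$ in class $n$ can be integrated out using

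$$\int_0^\infty e^{-t^2/2+y_nt}\,dt=\sqrt{2\pi}\,e^{y_n^2/2}\,\Phi(y_n).$$

Under $\nu$, the density of $y$ on $\mathbf 1^\perp$ is therefore proportional to $\psi^K$, where

$$\psi(y)=e^{\|y\|^2/(2N)}\prod_n2\Phi(y_n).$$

The conditional law of $u$ given $v$ shows that $\mathbb E\|\Pi u\|^2=N-1+\mathbb E\|\sum_ns_nf_n\|^2=N-1+N\mu$. Hence

$$\mu=\frac{N-1}N\left(\frac KN\,\frac{\int_{\mathbf 1^\perp}\|y\|^2\psi^K\,dy}{\int_{\mathbf 1^\perp}\psi^K\,dy}-1\right). \tag{16}$$

**Step 2. The origin is the unique maximizer of $\psi$ on $\mathbf 1^\perp$.** Let $y^+$ and $y^-$ be the positive and negative parts of $y\ne0$. They have equal sums, and $y^-$ has at most $N-1$ nonzero entries. Thus $\|y^+\|^2\le(\sum_ny_n^-)^2\le(N-1)\|y^-\|^2$, and so $\|y\|^2\le N\|y^-\|^2$.

The bound $2\Phi(-t)\le e^{-t^2/2}\min(1,1/t)$ for $t>0$ now gives $\psi(y)\le C/\|y\|$. The maximum is therefore attained. Since $\psi(0)=1$, it remains to show that $\psi<1$ at every nonzero critical point.

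Let $\varrho=\Phi'/\Phi$. This function is decreasing and strictly convex (Sampford, 1953), and $\varrho'(0)=-2/\pi$. At a critical point, $\varrho(y_n)+y_n/N$ does not depend on $n$. By strict convexity, a nonzero critical point takes exactly two values: $a>0$ with multiplicity $r$, and $-t<0$ with multiplicity $N-r$. Since $ra=(N-r)t$,

$$\frac tr=\frac{a+t}N=\varrho(-t)-\varrho(a)>\varrho(-t)-\varrho(0)\ge\frac{2t}\pi .$$

Hence $r=1$, $a=(N-1)t$ and $\|y\|^2=N(N-1)t^2$. The function $\log(2\Phi)$ is concave and vanishes at $0$, so $2\Phi(a)\le(2\Phi(t))^{N-1}$. It follows that

$$\psi(y)\le\big(e^{t^2/2}\cdot4\Phi(t)\Phi(-t)\big)^{N-1}.$$

The number $4\Phi(t)\Phi(-t)=1-(2\Phi(t)-1)^2$ is the probability that a standard planar Gaussian falls outside $[-t,t]^2$. It is strictly smaller than the probability $e^{-t^2/2}$ of falling outside the inscribed disc. Thus $\psi(y)<1$.

**Step 3. Laplace's method.** On $\mathbf 1^\perp$, the Hessian of $\log\psi$ at $0$ is $-(2/\pi-1/N)I$, which is negative definite. By Step 2, the complement of any neighborhood of $0$ makes an exponentially small contribution to both integrals in (16). Therefore

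$$K\,\mathbb E\|y\|^2\to\frac{N-1}{2/\pi-1/N}.$$

Substituting this into (16) gives the required limit. ∎

## C Theoretical support for the corollaries

*Proof of Corollary 4.5.* Write $s=(s_1,\dots,s_N)$. The Gram matrix of the centered class means is $\frac1{2\lambda_H}\sum_j\Pi s(\theta_j)s(\theta_j)^\top\Pi$. By symmetry, $\Pi\,\mathbb E_\nu[ss^\top]\,\Pi=\mu\Pi$. Since $2\varepsilon_0\mu/d=\varphi R$, equation (3) shows that the Gram matrix converges to $R\Pi/(2\lambda_H)$. Applying (3) to $v^\perp$ as well, we obtain

$$\operatorname{tr}\Sigma_B\to\frac{(N-1)R}{2\lambda_HN},\qquad\operatorname{tr}\Sigma_W=\frac1{2\lambda_HN}\sum_j\|v^\perp(\theta_j)\|^2\to\frac{\varepsilon_0\,\mathbb E_\nu\|v^\perp\|^2}{\lambda_HNd}.$$

Dividing gives the claim. ∎

*Proof of Corollary 4.6.* Put $\beta=1/\tau$ and use the notation of Appendix A. By (4), for every admissible $g>0$ the Gibbs measure has density proportional to $e^{-\mathcal D}$ with respect to $\nu_g^{\otimes M}$.

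Suppose $T<T_c$. Take $g=1$ and $\varphi=T/T_c$, so that (6) holds. The event constructed in Step 1 of Appendix A.3 gives $\mathbb Ee^{-\mathcal D}\ge c\beta^{-Np/2}$. For each $\eta>0$, the Gamma law gives $\mathbb P(|\Gamma-q|>\eta\beta)\le2e^{-c\beta}$, and the weight is at most $e^{-\eta\beta}$ on $\{\mathcal D>\eta\beta\}$. Under the Gibbs measure we therefore have

$$\mathcal L_\alpha-\mathcal L^*=\frac{\Gamma+\mathcal D}{\beta}\to\frac{dT}2=\varphi\,\varepsilon_c .$$

Let $\hat\varepsilon$ be $\mathcal L_\alpha-\mathcal L^*$ plus an independent exponential variable of mean $\tau$. The joint density of $(W,H,\hat\varepsilon)$ is proportional to $e^{-\hat\varepsilon/\tau}\mathbf 1\{\mathcal L_\alpha-\mathcal L^*\le\hat\varepsilon\}$. Given $\hat\varepsilon$, the point is thus a typical $\hat\varepsilon$-minimizer. Moreover $\hat\varepsilon\to\varphi\varepsilon_c$ and $M/\hat\varepsilon\to\infty$ in probability. Theorem 4.3(i) holds along every deterministic sequence with these properties, so the claim follows.

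Suppose $T\ge T_c$. By Lemma A.3(c), there is a $g\in(0,1]$ with $R_g/\mu_g=T$. The law of large numbers gives $\mathcal D/M\to0$ under $\nu_g^{\otimes M}$, so $\mathbb Ee^{-\mathcal D}\ge e^{-o(M)}$. Exponential concentration of $\Gamma$ and the lower bound in (5) then give $\Gamma/q\to1$ and $S/\beta\to R_gF$ under the Gibbs measure. The rest of Step 2 in Appendix A.4 applies unchanged. ∎
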